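# MOMENT INEQUALITIES FOR THE CENTRAL MEAN SUBSPACE

Claude

*Autonomous unpublished manuscript*

Cook and Li (2002) showed that, under a linearity condition on the predictors, certain covariances that are linear in the response belong to the central mean subspace (CMS). Iterating these covariances can miss part of the CMS. We extend their theorem to a family of convex moment inequalities that hold without linearity, whose failure enters through a single number. The family is complete: for predictors with a density, and under bounds on the moments and the nonlinearity, a nonzero subspace satisfies it exactly when no uniformly valid test has power against that subspace. Under linearity, the inequalities determine the entire CMS in classes of regressions where the iteration does not. Finally, consider a regression with linearity, a predictor density and a nondegenerate locally Lipschitz link. We give a necessary and sufficient condition for uniformly consistent estimation of the CMS over nearby regressions of no larger dimension. When it holds, the rate $n^{-1/2}+\delta$ is attained, where $\delta$ bounds the nonlinearity, with no smoothness required of the nearby regressions.

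*Key words and phrases.* Central mean subspace, confidence set, convex order, exhaustiveness, iterative Hessian transformation, linearity condition.

## 1. Introduction.

Dimension reduction for the conditional mean seeks a few linear combinations of a $p\times1$ predictor $X$ through which $\mathrm E(Y|X)$ can be expressed. The smallest subspace of coefficient vectors that suffices is the *central mean subspace* (CMS) of Cook and Li (2002). Their main result, Theorem 3, supplies vectors in the CMS under a linearity condition on the predictors, with no smoothness assumption on the mean. It is the basis of iterative Hessian transformation (IHT). Two difficulties remain. The iteration may stop before the CMS is exhausted, so that Cook and Li (2004) take coverage as a working assumption in part of their theory. Also, linearity is often only approximate [Hall and Li (1993)].

Later methods become exhaustive by assuming something else. Those of Xia, Tong, Li and Zhu (2002), Dalalyan, Juditsky and Spokoiny (2008) and Ma and Zhu (2012) use smoothness. Contour regression [Li, Zha and Chiaromonte (2005)] uses ellipticity and targets the whole conditional distribution. The Fourier method [Zhu and Zeng (2006)] and smoothed gradients [Yuan, Xu, Kpotufe and Hsu (2023)] use the predictor density; Xu, Jia, Chen and Chen (2026) treat the former for a measurable single-index link and normal predictors. Here we ask what can be learned about the CMS from bounds on moments and nonlinearity alone. The answer involves inequalities, and it depends on the errors as well as on the mean function.

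Several tools are borrowed. The duality between martingale couplings and convex functions goes back to Strassen (1965), and convex majorants play a similar role in Dworczak and Martini (2019). Our confidence set follows the neighborhood construction of Donoho (1988). The lower bound adapts the idea of Shah and Peters (2020) of hiding a variable in the fine structure of a continuous one, together with a collision argument like that of Barber (2020).

In Section 2 we introduce *rival subspaces*. In Section 3 we extend Cook and Li's theorem, show that the extension characterizes the rivals, and give conditions under which it exhausts the CMS. In Section 4 we construct a finite-sample confidence set, prove that its limit cannot be improved, and obtain rates of estimation. Proofs are collected in the Appendix.

## 2. Rival subspaces and their properties.

Throughout, $p$ is fixed, $Y$ is real, $(X,Y)$ has finite sixth moments and $\Sigma=\mathrm{Var}(X)$ is positive definite. Let $Z=\Sigma^{-1/2}(X-\mathrm EX)$ and $m=\mathrm E(Y|Z)$. For a subspace $T$ of $\mathbb R^p$, let $P_T$ be the orthogonal projection onto $T$ and $Q_T=I-P_T$. The distance between subspaces is the operator norm $\rho(T,T')=\|P_T-P_{T'}\|$.

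### 2.1. *Overview of COZY vectors.*

If $m$ is a function of $P_TZ$, then $T$ is a mean dimension-reduction subspace. The CMS is the intersection of all such subspaces, provided it is one of them. We denote it by $S$, its dimension by $k$ and an orthonormal basis by $\gamma$, and we put $W=\gamma^TZ$. The *nonlinearity* of the predictors at $T$ is
$$N(T)=\{\mathrm E\|\mathrm E(Q_TZ|P_TZ)\|^2\}^{1/2}.$$
The linearity condition is

C.1: $N(S)=0$.

Theorem 3 of Cook and Li (2002) states that, under C.1,
$$\mathrm E\{(UY+V)Z\}\in S \tag{2.1}$$
whenever $U$ and $V$ are functions of $P_SZ$ and the expectation exists. These are the COZY vectors. Their condition C.2 on $\mathrm{Var}(Z|P_SZ)$, used for principal Hessian directions [pHd; Li (1992)], is never assumed here.

To describe everything that iteration of (2.1) can produce, start from $T_0=\{0\}$. Let $T_{j+1}$ be spanned by $T_j$ and all vectors $\mathrm E\{(UY+V)Z\}$ with $U,V$ bounded functions of $P_{T_j}Z$. The sequence stabilizes at a subspace $S_{\rm COZY}$. By truncation, it also contains the vectors obtained from unbounded $U,V$, including the IHT vectors.

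### 2.2. *Latent means.*

DEFINITION 1. A random variable $\Theta$, possibly on an extension of the probability space, is a latent mean if $\mathrm E(Y|Z,\Theta)=\Theta$.

Both $m$ and $Y$ are latent means. Every latent mean has $\mathrm E(\Theta|Z)=m$, and by Jensen's inequality its even moments are at most those of $Y$.

DEFINITION 2. For a subspace $T$, let
$$\Lambda(T)=\inf_\Theta\{\mathrm E\|\mathrm E(Q_TZ|P_TZ,\Theta)\|^2\}^{1/2}, \tag{2.2}$$
where the infimum is over latent means. For $\delta\ge0$, a nonzero $T$ is a $\delta$-rival if $\Lambda(T)\le\delta$. The subspace $\{0\}$ is a $\delta$-rival if $m$ is constant. A $0$-rival is called simply a rival.

If $\Theta$ were a function of $P_TZ$, then $T$ would be a mean dimension-reduction subspace, and the quantity minimized in (2.2) would be its nonlinearity. Section 4 shows that, when $Z$ has a density, no sample can rule out that $\Theta$ is such a function.

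PROPOSITION 1. (i) *$N(T)\le\Lambda(T)$, with equality for every mean dimension-reduction subspace. Thus $S$ is a $\delta$-rival whenever $N(S)\le\delta$.*

(ii) *Suppose standardized regressions $(Z_l,Y_l)$ converge in distribution to $(Z,Y)$, with $\mathrm EY_l^2$ bounded. If $T_l$ is a $\delta_l$-rival for $(Z_l,Y_l)$, $T_l\to T$ and $\delta_l\to\delta$, then $T$ is a $\delta$-rival for $(Z,Y)$.*

## 3. Inequalities that do not require linear conditional means.

### 3.1. *Population structure.*

Call a Borel function $F:\mathbb R^p\times\mathbb R\to[0,\infty)$ a *$T$-majorant* if it is convex in its second argument and, for some Borel function $\psi$,
$$F(z,y)\ge\|Q_Tz-\psi(P_Tz,y)\|^2\qquad\text{for all }z,y.$$
The right side is the loss in an inverse regression of $Z$ on $(P_TZ,Y)$. Like sliced inverse regression [SIR; Li (1991)], this loss reacts to features of $Y|Z$ other than the mean. Passing to a convex majorant makes the exact allowance for them.

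THEOREM 1. *For every subspace $T$, the infimum in* (2.2) *is attained, and*
$$\inf_F\mathrm EF(Z,Y)=p-\dim T-\Lambda^2(T), \tag{3.1}$$
*where $F$ ranges over the $T$-majorants. In particular, if the CMS exists, every $S$-majorant satisfies*
$$\mathrm EF(Z,Y)\ge p-k-N^2(S). \tag{3.2}$$

Thus the nonzero $\delta$-rivals are precisely the nonzero subspaces that satisfy all the inequalities (3.2) required of a CMS with nonlinearity at most $\delta$. When $\psi$ is linear in $y$, the loss is already convex, and we obtain the following special case.

COROLLARY 1. *Let $Y^*=UY+V$, where $U,V$ are bounded functions of $P_TZ$. Then*
$$\|Q_T\mathrm E(Y^*Z)\|\le\Lambda(T)\{\mathrm E(Y^{*2})\}^{1/2}.$$

Taking $T=S$ under C.1 gives (2.1); for unbounded $U,V$, multiply by $1\{|U|+|V|\le j\}$ and let $j\to\infty$. For a binary response every $\psi$ is linear in $y$, and the rival property of a nonzero subspace reduces to the COZY equations on it. For other responses there can be further restrictions. The next family is easy to use. Write $x_\pm=\max(\pm x,0)$.

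COROLLARY 2. *Let $T$ be a rival, let $b\perp T$, and let $\phi\ge0$ be Borel and convex in its second argument. Then*
$$\mathrm E\{\phi(P_TZ,m)(b^TZ)_+\}\le\mathrm E\{\phi(P_TZ,Y)(b^TZ)_-\}.$$

### 3.2. *Exhaustiveness.*

Let $S_*$ be the intersection of all rivals. Induction with Corollary 1 shows that every rival contains $S_{\rm COZY}$. Hence, under C.1,
$$S_{\rm COZY}\subseteq S_*\subseteq S.$$
We give two conditions for $S_*=S$. The first uses

C.3: $Z$ has a density, $m=g(W)$ with $g$ locally Lipschitz on $\mathbb R^k$, and no nonzero vector is almost surely orthogonal to $\nabla g(W)$.

Define $S_{\rm inv}$ by the same iteration as $S_{\rm COZY}$, but with the vectors $\mathrm E\{f(P_{T_j}Z,m)Z\}$ for all bounded Borel $f$. This is SIR applied repeatedly to the unobserved response $m$. Related sequences for normal predictors occur in Troiani et al. (2024). The subspace $S_{\rm inv}$ is the smallest $T$ with $\mathrm E(Q_TZ|P_TZ,m)=0$.

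For the second condition, fix a nonzero subspace $S$. Let $\mathcal D$ be the set of densities of standardized vectors with finite sixth moments and $N(S)=0$. It is complete in the metric $\int(1+\|z\|^6)|f-f'|\,dz$.

THEOREM 2. (i) *Assume* C.1, C.3, *$k\ge1$ and $S_{\rm inv}=S$. There is a $\sigma_0>0$, depending only on the law of $(Z,m)$, such that $S_*=S$ whenever $\mathrm E(Y-m)^2\le\sigma_0^2$.*

(ii) *For every density in a dense $G_\delta$ subset of $\mathcal D$, every regression with that predictor density and with CMS $S$ has $S_*=S$.*

In (i) the errors may depend on all the predictors. If $\{0\}\ne S_{\rm inv}\ne S$, then $S_{\rm inv}$ is a rival whatever the errors, so the conclusion fails. In (ii) the mean function and the errors are unrestricted apart from moments. The gain there comes from the scarcity of subspaces at which linearity holds.

### 3.3. *Illustrations.*

Let $Z\sim N(0,I_p)$ and
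$$Y=Z_1+f(Z_2)+\varepsilon,\qquad \mathrm E(\varepsilon|Z)=0,\qquad \mathrm E\{Z_2f(Z_2)\}=0, \tag{3.3}$$
with $f$ not almost everywhere constant. This is the case of orthogonal, independent indices noted in Section 4.3 of Cook and Li (2002). Here $S=\mathrm{span}(e_1,e_2)$ but $S_{\rm COZY}=\mathrm{span}(e_1)$.

Every rival $T$ contains $e_1$, and it either contains $e_2$ or is orthogonal to it. To see this, write
$$\mathrm E(Ye^{\mathrm it^TZ})=e^{-\|t\|^2/2}\{\mathrm it_1+G(t_2)\},$$
where $G(s)=e^{s^2/2}\mathrm E\{f(Z_2)e^{\mathrm isZ_2}\}$ is not constant. Differentiating and applying Corollary 1 gives $G'(t_2)Q_Te_2=0$ for every $t\in T$, which proves the assertion.

First take $f(z)=(z^3-3z)+(z^4-6z^2+3)$. The pHd matrix $\mathrm E(YZZ^T)$ is zero, $\mathrm{Var}(m)=31$ and $\mathrm E\{Z_2f^2(Z_2)\}=48$. If a rival is orthogonal to $e_2$, Corollary 2 with $b=e_2$ and $\phi=(y-z_1)^2$ gives
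$$48\le\mathrm E\{\varepsilon^2(Z_2)_-\}.$$
Since $48\sqrt{2\pi}>120$, we have $S_*=S$ whenever $\mathrm{Var}(Y|Z)\le120$. The noise can therefore be heteroscedastic and considerably larger than the signal.

Next suppose $f=0$ on $(-\infty,0]$ and $\varepsilon$ is independent of $Z$. Let $R$ have density $re^{-r^2/2}$ on $(0,\infty)$, so that $\mathrm Ef(R)=0$. For mean-zero variables, $A\le_{\rm cx}B$ means that $\mathrm E(A-t)_+\le\mathrm E(B-t)_+$ for all $t$.

PROPOSITION 2. *In this case $S_*=\mathrm{span}(e_1)$ if $f(R)\le_{\rm cx}\varepsilon$, and $S_*=S$ otherwise. In particular, let $\varepsilon\sim N(0,\sigma^2)$ and*
$$f(z)=(2/\pi)\arcsin\{\sin(2\pi e^{-z^2/2})\},\qquad z>0. \tag{3.4}$$
*Then $S_*=S$ if $\sigma<\sqrt{\pi/8}$, while $\mathrm{span}(e_1)$ is a rival if $\sigma\ge\sqrt{\pi/8}$.*

## 4. Sample behavior.

We now observe $n$ independent copies of $(X,Y)$, with law $\mu$ and empirical law $\mu_n$. The mean and covariance of $X$ are unknown. In this section subspaces are reported in the $X$-scale, so that $T$ in the $Z$-scale becomes $\Sigma^{-1/2}T$. The CMS of $\mu$ is written $S_\mu$.

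### 4.1. *A confidence set.*

Put $O=(X^T,Y)^T$ and $\bar O=(1,O^T)^T$. For a given $K$, let $\mathcal P_K$ consist of the laws with
$$\mathrm E\|\bar O\|^6\le K,\qquad\lambda_{\min}(\Sigma)\ge1/K.$$
A law is *interior* if both inequalities are strict. Let $\mathcal M_\delta$ consist of the laws in $\mathcal P_K$ whose CMS exists and has nonlinearity at most $\delta$. Thus $\mathcal M_0$ is the model of Cook and Li's theorem with moment bounds. Using the Frobenius norm, define
$$\Phi_\mu(\omega)=\mathrm E_\mu(\bar O\bar O^Te^{\mathrm i\omega^TO}),\qquad d(\mu,\nu)=\sup_{\omega\in\mathbb R^{p+1}}\frac{\|\Phi_\mu(\omega)-\Phi_\nu(\omega)\|}{(1+\|\omega\|)^2}.$$
For $0<\alpha<1$, set $r_n=50(p+2)\alpha^{-1}(K/n)^{1/2}$ and
$$\mathcal C_n=\{T:\ T\text{ is a }\delta\text{-rival of some }\nu\in\mathcal P_K\text{ with }d(\mu_n,\nu)<r_n\}.$$

THEOREM 3. (i) *Let $\mu\in\mathcal P_K$. There is a nonrandom function $w$, depending on $\mu,K,\delta$ and tending to zero at zero, such that the following holds for every $n$ with probability at least $1-\alpha$. The set $\mathcal C_n$ contains all $\delta$-rivals of $\mu$, and each of its members is within $w(r_n)$ of one of them. In particular, $\mathcal C_n$ covers the CMS with probability at least $1-\alpha$ throughout $\mathcal M_\delta$.*

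(ii) *Let $\mathcal C$ be any confidence set based on $n$ observations that covers the CMS with probability at least $1-\alpha$ throughout $\mathcal M_\delta$. If $\mu$ is interior and $X$ has a density under $\mu$, then $\Pr_\mu(T\in\mathcal C)\ge1-\alpha$ for every $\delta$-rival $T$ of $\mu$.*

At such a $\mu$, a subspace that violates one of the inequalities of Theorem 1 is eventually excluded, with the stated confidence. A nonzero subspace that satisfies them all cannot be excluded with probability above $\alpha$ by any valid method, at any sample size. In this sense the family of inequalities is complete.

### 4.2. *Uniform estimation of the whole CMS.*

Let $\widehat S$ be any member of $\mathcal C_n$ of smallest dimension, with $\widehat S=\mathbb R^p$ if $\mathcal C_n$ is empty. Fix a law $\mu_0$ with CMS $S_0$ of dimension $k\ge1$, and let
$$\mathcal B(\epsilon,\delta)=\{\mu\in\mathcal M_\delta:\ d(\mu,\mu_0)\le\epsilon,\ \dim S_\mu\le k\}.$$
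No smoothness or density is required of the members of this class. The estimator uses neither $\mu_0$ nor $k$.

THEOREM 4. *Let $\mu_0$ be interior and satisfy* C.1 *and* C.3.

(i) *Suppose $S_0$ is the only rival of $\mu_0$ of dimension at most $k$, as is the case when $S_*=S_0$. There are $\epsilon,C>0$, depending only on $\mu_0$ and $K$, such that whenever $r_n+\delta\le\epsilon$,*
$$\inf_{\mu\in\mathcal B(\epsilon,\delta)}\Pr\nolimits_\mu\{\dim\widehat S=\dim S_\mu,\ \rho(\widehat S,S_\mu)\le C(r_n+\delta)\}\ge1-\alpha.$$

(ii) *Suppose instead that $T\ne S_0$ is a rival of dimension at most $k$. For all $n\ge1$, $\epsilon>0$, $\delta\ge0$ and every estimator $\widetilde S$,*
$$\sup_{\mu\in\mathcal B(\epsilon,\delta)}\Pr\nolimits_\mu\{\rho(\widetilde S,S_\mu)\ge\rho(T,S_0)/2\}\ge1/2.$$

(iii) *Suppose $k<p$ and, under $\mu_0$, $X$ is normal, $g$ is Lipschitz, and $Y-m$ is nondegenerate normal and independent of $X$. For each $\epsilon>0$ there is a $c>0$ such that, for all $n\ge1$, $\delta\le1$ and every estimator $\widetilde S$,*
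$$\sup_{\mu\in\mathcal B(\epsilon,\delta)}\Pr\nolimits_\mu\{\rho(\widetilde S,S_\mu)\ge c(n^{-1/2}+\delta)\}\ge1/4.$$

For example, take $\mu_0$ from (3.3) and (3.4), with $K$ large enough. For $0<\sigma<\sqrt{\pi/8}$ the local minimax rate for the whole CMS is $n^{-1/2}+\delta$, although the COZY iteration misses $e_2$ at $\mu_0$. For $\sigma\ge\sqrt{\pi/8}$ no estimator is uniformly consistent, even under exact linearity.

## 5. Discussion.

The COZY equations are the part of Theorem 1 that is linear in the response. The remaining inequalities compare inverse dependence with the noise available to explain it. When there is too little noise, that dependence must come from the mean function, and it can reveal directions that the equations leave undetermined.

The lower bounds concern uniform validity without smoothness bounds. They do not preclude pointwise consistency, or uniform results in smoothness classes. The upper bounds are for fixed $p$ and require values of $K$ and $\delta$. The constant in $r_n$ is conservative, and we make no claim that $\mathcal C_n$ can be computed efficiently.

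## APPENDIX: PROOFS

We repeatedly use the identity
$$\mathrm E\|\mathrm E(Q_TZ|P_TZ,\Theta)\|^2=\sup_\psi\mathrm E(2\psi^TQ_TZ-\|\psi\|^2), \tag{A.1}$$
where $\psi=\psi(P_TZ,\Theta)$ ranges over bounded continuous functions. It holds because these are dense in $L^2$.

PROOF OF PROPOSITION 1. The inequality in (i) is Jensen's, and $\Theta=m$ gives equality.

For (ii), suppose first that $T\ne\{0\}$. Choose latent means $\Theta_l$ within $1/l$ of the infimum. Their second moments are bounded, so a subsequence of $(Z_l,Y_l,\Theta_l)$ converges in distribution to some $(Z,Y,\Theta)$. For bounded continuous $\lambda$, the equation $\mathrm E\{\lambda(Z_l,\Theta_l)(Y_l-\Theta_l)\}=0$ passes to the limit by uniform integrability. Hence $\Theta$ is a latent mean. For each fixed $\psi$ the expectation in (A.1) also converges, so $\Lambda(T)\le\delta$. If $T=\{0\}$, then eventually $T_l=\{0\}$, and $\mathrm{Cov}\{Y_l,\lambda(Z_l)\}=0$ passes to the limit. □

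PROOF OF THEOREM 1. Write $P,Q$ for $P_T,Q_T$, and $v$ for the right side of (3.1). For any majorant and any latent mean, conditional Jensen's inequality gives
$$\mathrm EF(Z,Y)\ge\mathrm EF(Z,\Theta)\ge\mathrm E\|QZ-\psi(PZ,\Theta)\|^2\ge p-\dim T-\mathrm E\|\mathrm E(QZ|PZ,\Theta)\|^2.$$
Thus $\inf_F\mathrm EF\ge v$.

For the reverse inequality, put $L=\mathrm EY^2+1$. Let $\Gamma$ be the set of laws of $(Z,Y,\Theta)$ with the given $(Z,Y)$ marginal and $\mathrm E\Theta^2\le L$. It is convex and weakly compact, and it includes all latent means. For bounded continuous $\psi$ and $\lambda$, let
$$\ell(z,y,\theta)=\|Qz-\psi(Pz,\theta)\|^2+\lambda(z,\theta)(y-\theta).$$
Then $\mathrm E\ell$ is convex in $(\psi,\lambda)$ and affine on $\Gamma$. It is continuous on $\Gamma$ because $\ell$ is continuous and uniformly integrable there.

The minimax theorem [Fan (1953)] says that maximum and infimum may be interchanged for a real function that is concave and upper semicontinuous on a compact convex set in one argument, and convex in the other. Hence
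$$\max_\Gamma\inf_{\psi,\lambda}\mathrm E\ell=\inf_{\psi,\lambda}\max_\Gamma\mathrm E\ell.$$
The inner infimum on the left is $-\infty$ unless $\Theta$ is a latent mean. For a latent mean it is $p-\dim T$ minus (A.1). Therefore the infimum in (2.2) is attained and both sides equal $v$.

Given $\eta>0$, fix $\psi,\lambda$ with $\max_\Gamma\mathrm E\ell\le v+\eta$. The function $\chi(s)=\sup\{\mathrm E\ell:\mathrm E\Theta^2\le s\}$ is finite, concave and nondecreasing on $[0,\infty)$. Let $\kappa_0\ge0$ be a supergradient at $L$, and put $\kappa=\kappa_0+\eta/L$. Every square-integrable $\Theta$ then satisfies
$$\mathrm E\ell+\kappa(L-\mathrm E\Theta^2)\le\chi(L)+\eta\le v+2\eta. \tag{A.2}$$
Define
$$F(z,y)=\sup_{\theta\in\mathbb Q}\{\ell(z,y,\theta)+\kappa(y^2+1-\theta^2)\}.$$
This function is Borel and convex in $y$, and it is finite because $\kappa>0$. Letting $\theta\to y$ shows that it is a $T$-majorant. The maximum over the first $j$ rationals is attained at a bounded Borel function $\Theta_j$ of $(Z,Y)$. Applying (A.2) to $\Theta_j$ and using monotone convergence gives $\mathrm EF\le v+2\eta$. This proves (3.1), and (3.2) follows from Proposition 1(i). □

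PROOF OF COROLLARY 1. For $c\perp T$, the function $\|Q_Tz-c(Uy+V)\|^2$ is a $T$-majorant. By (3.1), $2c^T\mathrm E(Y^*Z)-\|c\|^2\mathrm E(Y^{*2})\le\Lambda^2(T)$. Maximize over $c$. □

PROOF OF COROLLARY 2. Take a latent mean with $\mathrm E(Q_TZ|P_TZ,\Theta)=0$. Put $B=b^TZ$ and suppress the first argument of $\phi$. Two applications of Jensen's inequality give
$$\mathrm E\{\phi(m)B_+\}\le\mathrm E\{\phi(\Theta)B_+\}=\mathrm E\{\phi(\Theta)B_-\}\le\mathrm E\{\phi(Y)B_-\}.\qquad\square$$

The next lemma treats the COZY relations as estimating equations, in the spirit of Ma and Zhu (2012). It shows that their derivative at $S$ is injective.

LEMMA 1. *Assume* C.3. *For a $p\times k$ matrix $\Delta$ with $\gamma^T\Delta=0$, let*
$$J_{j,s}(\Delta)=\mathrm E\{Y^je^{\mathrm is^TW}(\mathrm i\,Q_SZZ^T\Delta s-\Delta W)\}.$$
*If $\Delta^TJ_{j,s}(\Delta)=0$ for $j=0,1$ and all $s\in\mathbb R^k$, then $\Delta=0$.*

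PROOF. Put $\zeta=\Delta^TZ$. The hypothesis says that, for $a(w)=e^{\mathrm is^Tw}$,
$$\mathrm E[g^j(W)\{\zeta\zeta^T\nabla a(W)-\Delta^T\Delta\,Wa(W)\}]=0,\qquad j=0,1.$$
By Fourier inversion this holds for all $a\in C_c^\infty$. Since $W$ has a density, mollification extends the case $j=0$ to compactly supported Lipschitz functions. Apply that case to $ag$ and subtract the case $j=1$ for $a$. The result is $\mathrm E\{a(W)\zeta\zeta^T\nabla g(W)\}=0$ for every $a\in C_c^\infty$.

Hence $\mathrm E(\zeta\zeta^T|W)\nabla g(W)=0$, and so $Z^T\Delta\nabla g(W)=0$ almost surely. Given $W$, the vector $\Delta\nabla g(W)$ is a fixed element of $S^\perp$ and $Q_SZ$ has a density on $S^\perp$. Thus $\Delta\nabla g(W)=0$ almost surely, and by C.3 each row of $\Delta$ is zero. □

PROOF OF THEOREM 2. (i) If the assertion fails, there are responses $Y_l$ with conditional mean $m$ and $\mathrm E(Y_l-m)^2\to0$, having rivals $T_l\not\supseteq S$. Pass to a subsequence with $T_l\to T$. By Proposition 1, $T$ is a rival for the response $m$, whose only latent mean is $m$. Hence $T\supseteq S_{\rm inv}=S$.

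The numbers $a_l=\|Q_{T_l}\gamma\|$ are therefore positive and tend to zero. Along a further subsequence, $\Delta_l=Q_{T_l}\gamma/a_l\to\Delta$ with $\|\Delta\|=1$. Since $\Delta_l^T\gamma=a_l\Delta_l^T\Delta_l$, we have $\gamma^T\Delta=0$.

For $j=0,1$, the function $h_j(t)=\mathrm E(m^jZe^{\mathrm it^TZ})$ is continuously differentiable. Because $\gamma s-a_l\Delta_ls\in T_l$, Corollary 1 and C.1 give
$$\Delta_l^Th_j(\gamma s-a_l\Delta_ls)=0,\qquad h_j(\gamma s)=\gamma\,\mathrm E(m^jWe^{\mathrm is^TW}).$$
Expand the first equation about $\gamma s$, divide by $a_l$ and pass to the limit. This yields $\Delta^TJ_{j,s}(\Delta)=0$ for all $j,s$, contrary to Lemma 1.

(ii) Let $\hat f$ be the characteristic function of $f$. Linearity at $T$ is equivalent to $Q_T\nabla\hat f(t)=0$ for all $t\in T$, which is a closed condition on $(f,T)$. Let $\mathcal G_l$ consist of the $f\in\mathcal D$ for which no nonzero $T$ with $\|Q_TP_S\|\ge1/l$ satisfies this condition. By compactness of the set of subspaces, $\mathcal G_l$ is open. Every rival has $N(T)=0$, so the conclusion holds on $\bigcap_l\mathcal G_l$. It remains to show that this set is dense.

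Take $Z\sim f\in\mathcal D$, an independent $G\sim N(0,I_p)$ and $0<\tau<1$. Let $f_\tau\in\mathcal D$ be the density of $\sqrt{1-\tau}Z+\sqrt\tau G$. Choose an orthonormal basis $e_1,\dots,e_p$ whose first $k$ members span $S$, and numbers $0<\tau_1<\dots<\tau_k<\tau$. Let $q_\tau$ be the equally weighted mixture of $2p$ normal densities with means $\pm ce_j$. The component with mean $+ce_j$, $j\le k$, has covariance $\tau_jI$, and all others have covariance $\tau I$. Choose $c>0$ so that the mixture has covariance $I$. It is invariant under $z\mapsto P_Sz-Q_Sz$, so it belongs to $\mathcal D$.

As $\tau\to0$, the density $f'=(1-\tau)f_\tau+\tau q_\tau$ converges to $f$ in $L^1$ and its sixth moment converges. It therefore converges in $\mathcal D$. Suppose $f'$ satisfies linearity at $T\ne\{0\}$, and let $u\in T$ be a unit vector. As $r\to\infty$,
$$0=Q_T\nabla\widehat{f'}(ru)=\frac{\mathrm ic\tau}{2p}\sum_{j\le k}e^{\mathrm icre_j^Tu-\tau_jr^2/2}Q_Te_j+O(re^{-\tau r^2/2}).$$
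The distinct decay rates force $Q_Te_1=0$, then $Q_Te_2=0$, and so on. Hence $T\supseteq S$, and $f'\in\bigcap_l\mathcal G_l$. □

PROOF OF PROPOSITION 2. If $S_*\ne S$, some rival contains $e_1$ and is orthogonal to $e_2$. Corollary 2 with $b=e_2$ and $\phi=(y-z_1-t)_+$ then gives $f(R)\le_{\rm cx}\varepsilon$.

Conversely, by Strassen's (1965) theorem this ordering provides a variable $A$ distributed as $f(R)$ with $\mathrm E(\varepsilon|A)=A$. Take $(A,\varepsilon)$ independent of $Z$. Then $\Theta=m+A1\{Z_2\le0\}$ is a latent mean. For bounded $h$, with $R$ independent of $Z_1$,
$$\mathrm E\{Z_2h(Z_1,\Theta-Z_1)\}=(2\pi)^{-1/2}\,\mathrm E\{h(Z_1,f(R))-h(Z_1,A)\}=0.$$
The coordinates $Z_3,\dots,Z_p$ are independent of $(Z_1,\Theta)$, so $\mathrm{span}(e_1)$ is a rival.

For (3.4), $e^{-R^2/2}$ is uniform on $[0,1]$, so $f(R)$ is uniform on $[-1,1]$. The function $D(t)=\mathrm E(\varepsilon-t)_+-\mathrm E(f(R)-t)_+$ is even in $t$ and increasing in $\sigma$. We have $D(0)=\sigma/\sqrt{2\pi}-1/4$, which is negative for $\sigma<\sqrt{\pi/8}$. At $\sigma=\sqrt{\pi/8}$, the difference of densities $D''$ has signs $+,-,+$ on $(0,\infty)$, and both $D$ and $D'$ vanish at $0$ and $\infty$. Thus $D$ first increases and then decreases there, and $D\ge0$. □

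LEMMA 2. *On $\mathcal P_K$, $d$ metrizes weak convergence. For $\mu\in\mathcal P_K$, $\mathrm E\,d(\mu_n,\mu)\le50(p+2)(K/n)^{1/2}$.*

PROOF. The characteristic function is an entry of $\Phi_\mu$, so convergence in $d$ implies weak convergence. Conversely, the functions $\Phi_\mu$, $\mu\in\mathcal P_K$, are uniformly bounded and uniformly Lipschitz, and they converge pointwise under weak convergence. This implies convergence in $d$.

For the bound we use the contraction principle [Ledoux and Talagrand (1991), Theorem 4.12]: for independent random signs $s_i$, a bounded set of vectors $t$, and 1-Lipschitz functions $\varphi_i$ vanishing at zero,
$$\mathrm E\sup_t\Big|\sum s_i\varphi_i(t_i)\Big|\le2\,\mathrm E\sup_t\Big|\sum s_it_i\Big|.$$
Let $G$ be an entry of $\bar O\bar O^T$ and $b_G=\{\mathrm E(G^2\|\bar O\|^2)\}^{1/2}$. Symmetrize, write $e^{\mathrm ix}=1+(\cos x-1)+\mathrm i\sin x$, and contract the last two terms with $t_i=G_i\omega^TO_i$. For $R\ge1$ this gives
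$$\mathrm E\sup_{\|\omega\|\le R}|(\mu_n-\mu)(Ge^{\mathrm i\omega^TO})|\le2(1+4R)b_Gn^{-1/2}\le10Rb_Gn^{-1/2}.$$
Sum over the unit ball and the shells $2^{l-1}<\|\omega\|\le2^l$. Since $1+\sum_{l\ge1}2^l4^{1-l}=5$, the weighted supremum has mean at most $50b_Gn^{-1/2}$. Finally, $\sum_Gb_G\le(p+2)K^{1/2}$ by the Cauchy–Schwarz inequality. □

LEMMA 3. *Let $\mu$ be interior, let $X$ have a density under $\mu$, and let $T$ be a nonzero $\delta$-rival. For any $n$ and $\epsilon>0$, there is a prior on laws $\nu\in\mathcal M_\delta$ with $S_\nu=T$ and $d(\nu,\mu)\le\epsilon$, such that the mixture of the $\nu^n$ is within $\epsilon$ of $\mu^n$ in total variation.*

PROOF. Work in the coordinates $Z$ that standardize $\mu$, and put $U=P_TZ$. Start with a latent mean attaining (2.2). For small $\eta>0$, make the following changes in order, using independent randomization.

(a) Replace $\Theta$ by $\Theta'=\eta^2\lfloor\Theta/\eta^2\rfloor$, and $Y$ by $Y+B(\Theta'-\Theta)/\eta$, where $B$ is Bernoulli$(\eta)$.

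(b) With probability $\eta$, replace $(Z,\Theta,Y)$ by $(G,0,0)$, where $G\sim N(0,I_p)$.

(c) With probability $\eta$, replace $Q_TZ$ by a standard normal vector in $T^\perp$, and $Y$ by $\Theta$.

(d) On $\{\|U\|\le2\eta\}$, replace both $\Theta$ and $Y$ by $1\{\|U\|\le\eta\}$.

Each change keeps $Z$ standardized and $\Theta$ a latent mean. Changes (a) and (d) coarsen the conditioning in (A.1). Changes (b) and (c) mix in a law for which (A.1) is zero, and (A.1) is convex in the law. Thus the final value of (A.1) is at most $(1-\eta)\delta^2$.

Since $\Theta$ is now countably valued, (b) and (c) ensure that $U$ has a positive density on $T$, and that $Q_TZ$ has a positive conditional density on $T^\perp$ given $(U,\Theta)$. Let $\tilde\mu$ be the resulting law of $(X,Y)$. As $\eta\to0$, it converges to $\mu$ in total variation. Its sixth moments also converge, because (a) moves $Y$ by at most $\eta$ and the other changes involve uniformly integrable sixth powers on events of vanishing probability. Fix $\eta$ so that $\tilde\mu$ is interior, $d(\tilde\mu,\mu)\le\epsilon/2$, and $\tilde\mu^n$ is within $\epsilon/3$ of $\mu^n$.

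Partition $T$ into $q$ Borel cells, each of $U$-probability $1/q$. Let $\xi_1,\dots,\xi_q$ be independent uniform variables on $(0,1)$. For $u$ in cell $j$, let $\theta_\xi(u)$ be the $\xi_j$-quantile of $\Theta$ given $U=u$. Define $\nu_\xi$ by drawing $U$ as under $\tilde\mu$, and then drawing $(Q_TZ,Y)$ from its conditional law given $U$ and $\Theta=\theta_\xi(U)$. Averaging over $\xi$ recovers the modified law of $(Z,\Theta,Y)$. By Fubini's theorem, for almost every $\xi$ the predictor has a positive density under $\nu_\xi$, and
$$\mathrm E_\xi(Y|Z)=\theta_\xi(U),\qquad\mathrm E_\xi(Z|U)=h(U,\theta_\xi(U)),$$
where $h(U,\Theta)=\mathrm E(Z|U,\Theta)$ under the modified law.

Thus $T$ is a mean dimension-reduction subspace for $\nu_\xi$. If $T'$ is another and $b\perp T'$, positivity of the density shows that $\theta_\xi$ is almost everywhere invariant under translation by each multiple of $P_Tb$. By (d) this forces $P_Tb=0$. Hence $T\subseteq T'$, and $T$ is the CMS of $\nu_\xi$.

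The $\nu_\xi$-mean of a function of $(Z,\Theta,Y)$ bounded by $L$ has variance at most $L^2/q$ over $\xi$. By truncation, the mean of every integrable function converges in probability, as $q\to\infty$, to its mean under the modified law. So with probability tending to one, $\nu_\xi\in\mathcal P_K$ and, by Lemma 2, $d(\nu_\xi,\mu)\le\epsilon$. The squared nonlinearity of $\nu_\xi$ at $T$, after its own standardization, is
$$\mathrm{tr}\{\mathrm{Var}_\xi(Z)^{-1}\mathrm{Var}_\xi(h)\}-\dim T.$$
This converges in probability to the final value of (A.1), which is below $\delta^2$ if $\delta>0$. If $\delta=0$, then $h=U$ and linearity holds exactly. Hence $\nu_\xi$ has all the required properties with probability tending to one.

In a sample of size $n$, the law of $(U_1,\dots,U_n)$ is the same under the mixture and under $\tilde\mu^n$. When these points lie in distinct cells they use independent $\xi_j$, so the conditional laws of the remaining variables also agree. The total variation distance is therefore at most $\binom n2/q$. Take $q$ large and condition the prior on the required properties. □

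PROOF OF THEOREM 3. (i) By Lemma 2 and Markov's inequality, $d(\mu_n,\mu)<r_n$ with probability at least $1-\alpha$. On this event $\mathcal C_n$ contains all $\delta$-rivals of $\mu$, and each of its members is a $\delta$-rival of a law in $\mathcal P_K$ within $2r_n$ of $\mu$. Let $w(r)$ be $r$ plus the supremum, over $\delta$-rivals of such laws within $2r$ of $\mu$, of the distance to the set of $\delta$-rivals of $\mu$. Convergence in $d$ implies weak convergence and convergence of the standardizations. Compactness and Proposition 1(ii) therefore give $w(r)\to0$. Coverage follows from Proposition 1(i).

(ii) If $T=\{0\}$, then $\mu\in\mathcal M_\delta$ and $S_\mu=T$. Otherwise, average the coverage inequality over the prior of Lemma 3 and let $\epsilon\to0$. □

PROOF OF THEOREM 4. (i) We first prove a deterministic claim. There are $\epsilon_0,C>0$ with the following property. If $\delta\le\epsilon_0$, if $\nu,\nu'\in\mathcal P_K$ lie within $\epsilon_0$ of $\mu_0$, and if $T,T'$ are respective $\delta$-rivals of dimension at most $k$, then both have dimension $k$ and
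$$\rho(T,T')\le C\{d(\nu,\nu')+\delta\}. \tag{A.3}$$

A fixed affine transformation of $X$ changes $K$, $d$ and $\rho$ only by bounded factors, so we may assume that $X$ is standardized under $\mu_0$. By compactness, Proposition 1(ii) and the uniqueness of $S_0$, both $T$ and $T'$ are arbitrarily close to $S_0$ when $\epsilon_0$ is small. In particular they have dimension $k$, which settles the case $k=p$. Otherwise, let $\gamma_0$ be an orthonormal basis of $S_0^\perp$. We can write $T=\mathrm{span}(\gamma+\gamma_0A)$ and $T'=\mathrm{span}(\gamma+\gamma_0A')$ with $A,A'$ small.

For $j=0,1$, let
$$H^j_\nu(t)=\Sigma_\nu^{-1}\mathrm E_\nu\{Y^j(X-\mathrm E_\nu X)e^{\mathrm it^TX}\},\qquad\Psi^{j,s}_\nu(A)=(\gamma_0^T-A\gamma^T)H^j_\nu\{(\gamma+\gamma_0A)s\}.$$
The derivative of $\Psi^{j,s}_{\mu_0}$ at zero is the map $A\mapsto\gamma_0^TJ_{j,s}(\gamma_0A)$. By Lemma 1 the kernels of these maps intersect in $\{0\}$, so finitely many of them already do. Stack the corresponding functions to form $\Psi_\nu$.

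The derivative of $\Psi_\nu$ involves only moments of order at most three, multiplied by complex exponentials. It is therefore jointly continuous in $A$ and $\nu\in\mathcal P_K$. Integrating it along the segment from $A$ to $A'$ gives, for small $\epsilon_0$ and some $c>0$,
$$\|\Psi_\nu(A)-\Psi_\nu(A')\|\ge c\|A-A'\|.$$
The matrix $\gamma_0^T-A\gamma^T$ annihilates $T$. Corollary 1, applied to real and imaginary parts, thus gives $\|\Psi_\nu(A)\|\le C\delta$, and likewise $\|\Psi_{\nu'}(A')\|\le C\delta$. Also, $H_\nu^j(t)$ is a Lipschitz function of the entries of $\Phi_\nu(0)$ and $\Phi_\nu((t,0))$ on $\mathcal P_K$. Hence $\|\Psi_\nu(A')-\Psi_{\nu'}(A')\|\le Cd(\nu,\nu')$. These bounds prove (A.3).

Take $\epsilon=\epsilon_0/3$ and $\mu\in\mathcal B(\epsilon,\delta)$. On the event $d(\mu_n,\mu)<r_n$ we have $S_\mu\in\mathcal C_n$, so $\dim\widehat S\le k$. Moreover, $\widehat S$ is a $\delta$-rival of a law within $2r_n$ of $\mu$. Apply the claim to $S_\mu$ and $\widehat S$.

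(ii) Since $k\ge1$, $T$ is nonzero. By Lemma 3, $\mu_0^n$ is arbitrarily close in total variation to mixtures of $\nu^n$ with $\nu\in\mathcal B(\epsilon,0)$ and $S_\nu=T$. No subspace is at distance less than $\rho(T,S_0)/2$ from both $T$ and $S_0$. The bound follows.

(iii) Again take $X=Z$. Let $\sigma^2$ be the error variance and $L$ the Lipschitz constant of $g$. For small $a>0$, obtain $T_a$ by rotating one column of $\gamma$ toward $S_0^\perp$ through the angle $\arcsin a$. Then $\rho(T_a,S_0)=a$. Let $\mu_a$ have the same predictor and error laws as $\mu_0$, with mean function $g(\gamma^TP_{T_a}Z)$. By C.3 its CMS is $T_a$, and $\mu_a\in\mathcal B(\epsilon,0)$ for small $a$. The Kullback–Leibler divergence satisfies
$$\mathrm{KL}(\mu_0,\mu_a)\le L^2a^2/(2\sigma^2).$$
With $a=c_1n^{-1/2}$ and $c_1$ small, Pinsker's inequality puts $\mu_0^n$ and $\mu_a^n$ within $1/2$ in total variation. Under one of them, the error is at least $a/2$ with probability at least $1/4$.

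Under $\mu_a$, $Q_{T_a}Z$ is standard normal given $(P_{T_a}Z,Y)$. A law with mean $b$ has divergence at least $\|b\|^2/2$ from the standard normal. Taking $\Theta=Y$ and using the chain rule for divergence, we obtain under $\mu_0$
$$\Lambda^2(T_a)\le2\,\mathrm{KL}(\mu_0,\mu_a)\le L^2a^2/\sigma^2.$$
So $T_a$ is a $\delta$-rival of $\mu_0$ for $a=c_2\delta$ with $c_2$ small. Lemma 3, used as in (ii), gives an error of at least $c_2\delta/2$ with probability at least $1/4$ somewhere in $\mathcal B(\epsilon,\delta)$. The larger of the two bounds proves (iii). □
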